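# Exact Depth of Nonexpansive Linear Recurrences for Finite-State Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many linear recurrent networks ensure stability by keeping every state transition at spectral norm at most one. They can recognize all regular languages, but the known finite-precision constructions use a number of layers that depends on the language. We prove that this dependence is unavoidable and determine it exactly. At fixed width and logarithmic precision, $n-1$ nonexpansive layers are necessary and sufficient to track every automaton with $n$ states. The lower bound is unconditional and holds for an explicit star-free language. It allows dense transitions, arbitrary gates and readouts, position information, short convolutions, and $T^{o(1)}$ bits of precision on inputs of length $T$. The norm threshold is sharp. With any positive strength of query-driven erasure, recurrent amplification lets one layer track any finite automaton while all of its transition products remain bounded.

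## 1 Introduction

Linear attention stores its context in a fixed-size state that each token updates by an affine map [1]. Mamba and Gated Linear Attention use diagonal decay [2, 3]. DeltaNet, Gated DeltaNet, and Kimi Delta Attention use rank-one erasure, alone or combined with decay [4–6]. All of these transitions have spectral norm at most one, so none can amplify a state perturbation.

An unconstrained input-dependent transition simulates any finite automaton in one layer [7]. Under the norm constraint, the known constructions follow the Krohn–Rhodes decomposition [8]. They cover star-free languages with diagonal gates [9] and all regular languages with products of generalized Householder matrices [10]. Siems et al. show that four DeltaProduct layers suffice for every group word problem, whereas their depth for a regular language depends on the language [11]. They contrast this with RWKV-7, which recognizes every regular language in four layers using transitions of norm $\sqrt2$ [12]. Later constant-depth simulations of weighted automata permit expansive transitions and use exact arithmetic [13, 14].

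Earlier lower bounds restrict the transitions to be diagonal or to have special eigenvalues [7, 9, 10], or they limit width and precision relative to the size of the task [15]. They do not separate general contractions from unconstrained matrices on a fixed automaton. Wang recently showed that a small key-orthogonal query correction can amplify an ordered transition product without changing any one-step eigenvalue, and gave an exact test for nonexpansiveness [16]. If this amplification is forbidden, can a fixed number of layers still recognize every regular language?

We show that it cannot. We first use the amplification mechanism of [16] to simulate any automaton in one layer. We then prove that, in the same model, nonexpansive transitions require exactly $n-1$ layers for $n$ states. The lower bound descends through one rank per layer, in the spirit of the Rhodes–Tilson bounds on group complexity [17], although our automata have group complexity zero. It also separates preserved directions from decaying ones, as Ambainis and Freivalds did for quantum automata [18]. Here that separation must be approximate and must hold in the presence of the lower layers.

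## 2 Model and Problem Formulation

### 2.1 Stacked linear recurrences

A network of depth $L$, width $d$, and window $c$ reads tokens $x_1,\ldots,x_T$ and maintains states $h_t^\ell\in\mathbb R^d$ according to

$$h_t^\ell=A_t^\ell h_{t-1}^\ell+b_t^\ell+\xi_t^\ell,\qquad \ell=1,\ldots,L. \tag{1}$$

The pair $(A_t^\ell,b_t^\ell)$ is an arbitrary function of $t$, of the tokens at times $t-c,\ldots,t$, and of the states of layers $1,\ldots,\ell-1$ at those times. The output at time $t$ is an arbitrary function of $t$ and of all tokens and states in the same window. Entries at nonpositive times are fixed. The vector $\xi_t^\ell$ represents numerical error.

Feedforward blocks, normalization, residual connections, positional encodings, and short convolutions are absorbed into these functions. Matrix states and parallel heads are flattened into one vector. The functions may depend on the horizon $T$. The network is *nonexpansive* if $\|A_t^\ell\|_2\le1$ always holds.

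Errors are *admissible at precision* $p\ge0$ if

$$\|\xi_t^\ell\|_2\le\delta:=2^{-p}. \tag{2}$$

To fix the scale, we require $\|h_0^\ell\|_2\le1$ and $\|b_t^\ell\|_2\le1$ along admissible runs. In a nonexpansive network, this gives

$$\|h_t^\ell\|_2\le1+2t\le3T. \tag{3}$$

A network *tracks* an automaton at precision $p$ if it outputs the automaton's current state at each time $t\le T$, for every input and every admissible error sequence. Language recognition is defined in the same way. Section 5 shows that exact finite-precision networks, and Lipschitz networks with a margin, meet this requirement with $p=O(\log T)$.

### 2.2 The cursor automaton

Write $[n]=\{1,\ldots,n\}$. The cursor automaton follows a position in a buffer under insertions and deletions. Its initial state is $1$, and its letters act by

$$\mathrm{ins}_a(i)=\begin{cases}i,&i<a,\\ \min(i+1,n),&i\ge a,\end{cases}\qquad \mathrm{del}_a(i)=\begin{cases}i,&i\le a,\\ i-1,&i>a.\end{cases} \tag{4}$$

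Here $a\in[n]$ for insertions and $a\in[n-1]$ for deletions. The letter $\mathrm{ins}_n$ acts as the identity, and we call it the *idle letter*. On $[n-1]$,

$$\mathrm{del}_a\circ\mathrm{ins}_a=\mathrm{del}_a\circ\mathrm{ins}_{a+1}=\mathrm{id}. \tag{5}$$

Let $\mathcal L_n$ be the language of words that leave the cursor at $1$. All maps in (4) preserve order, so the transition monoid has no nontrivial subgroup. Schützenberger's theorem states that a language recognized by such a finite monoid is star-free [19].

## 3 One-Layer Tracking by Recurrent Amplification

### 3.1 Linear maps from query-driven erasure

With scalar gates, the query-driven transition studied in [16] is

$$A=\alpha\left(I-\beta k(k+\lambda q^\perp)^{\mathrm T}\right),\qquad q^\perp=(I-kk^{\mathrm T})q, \tag{6}$$

where the key $k$ and query $q$ are unit vectors. For $0\le\beta\le1$ and $d\ge2$, its spectral radius is $\alpha$. Fix any $\lambda>0$. At $\beta=1$, the available erasure matrices are

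$$R=I-k(k+w)^{\mathrm T},\qquad w\perp k,\quad \|w\|_2\le\lambda. \tag{7}$$

Since $R^{\mathrm T}R=I-kk^{\mathrm T}+ww^{\mathrm T}$, they satisfy $\|R\|_2\le\sqrt{1+\lambda^2}$.

**Lemma 1 (Factorization on a hyperplane).** Let $V=e_0^\perp\subset\mathbb R^{n+1}$. Every linear map $V\to V$ is the restriction of a finite product of matrices of the form (7).

*Proof.* Fix a unit vector $y\in V$ and put $y_\theta=\cos\theta\,y+\sin\theta\,e_0$. If $k$ and $w$ lie in this plane, then $R$ fixes $V\cap y^\perp$ pointwise. We use two kinds of step:

$$\begin{aligned}k=y_{\theta+\pi/2},\ w=-\tan\varphi\,y_\theta&:\quad Ry_\theta=\sec\varphi\,y_{\theta+\varphi},\\ k=y_{\theta+\varphi+\pi/2},\ w=0&:\quad Ry_\theta=\cos\varphi\,y_{\theta+\varphi}.\end{aligned} \tag{8}$$

The first is available for $|\varphi|\le\arctan\lambda$, and the second for all $\varphi$.

Two steps of the first kind, with angles $\varphi$ and $-\varphi$, multiply $y$ by any chosen factor in $[1,1+\lambda^2]$. Two steps of the second kind give any factor in $[0,1]$. Alternating the two kinds $j$ times, with $\varphi=\pi/(2j)\le\arctan\lambda$, sends $y$ to $-y$. We therefore obtain $I+(s-1)yy^{\mathrm T}$ on $V$ for every real $s$.

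Such maps generate all positive semidefinite maps by the spectral theorem. They generate all orthogonal maps because they include the reflections. The polar decomposition completes the proof. □

### 3.2 Simulation with bounded products

We apply these factorizations with a delay of one block, following the scheduling device of Peng et al. [12], which is also used in [11, 13].

**Proposition 1 (One layer at any positive correction strength).** Fix $\lambda>0$ and an automaton with $n$ states. There is a one-layer network of width $n+1$ and fixed window that tracks it for every horizon $T$ at precision $\log_2T+O(1)$. Its transitions have the form (6), with $\beta\in\{0,1\}$ and a constant $\alpha<1$. Products of consecutive transitions are bounded uniformly over all inputs and lengths.

*Proof.* For $f:[n]\to[n]$, define $B_f$ on $V$ by $B_fe_i=e_{f(i)}$. Then $\|B_f\|_2\le\sqrt n$. Factor $2B_f$ by Lemma 1, and append at least one copy of $I-e_0e_0^{\mathrm T}$ so that all factorizations have equal length. Then append $n$ steps with $\beta=0$ and queries $e_1,\ldots,e_n$. Let $M$ be the resulting common length and set $\alpha=2^{-1/M}$. Including decay, the block product has range in $V$ and restricts to $B_f$.

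Divide the input into blocks of length $M$. Start from the one-hot vector of the initial automaton state and use no writes. In the first block, apply the factorization for the identity. In each later block, apply the factorization for the map induced by the preceding block of tokens.

Without errors, the state after block $j$ is $e_s$, where $s$ is the automaton state after block $j-1$. Among the last $n$ query readouts $q_t^{\mathrm T}h_t$ of block $j$, the one indexed by $s$ is at least one and the others vanish. A window of size $2M$ thus suffices to recover $s$ and apply the remaining tokens.

Put $C_0=(1+\lambda^2)^{M/2}$. A product of consecutive transitions consists of at most two partial blocks and some whole blocks. The first whole block maps into $V$, and the later whole blocks together act as some $B_f$. The product therefore has norm at most $\sqrt n\,C_0^3$. The accumulated error is at most $\sqrt n\,C_0^3T\delta$, which is below $1/2$ at the stated precision. □

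## 4 Exact Depth under Nonexpansiveness

Proposition 1 uses transitions whose norms exceed one by an arbitrarily small amount. Removing that excess changes the required depth from one to $n-1$.

**Theorem 1 (Exact depth).** Let $n\ge2$.

(a) Every automaton with $n$ states is tracked by a nonexpansive network of depth $n-1$, width $n$, and window $1$, at precision $\log_2(2T)$. For the cursor automaton, every transition can be taken to be $0$ or $I$.

(b) If a nonexpansive network of depth $L\le n-2$, width $d$, and window $c$ recognizes $\mathcal L_n$ up to horizon $T$ at precision $p$, then

$$\boxed{T<(c+2)\left[Cd\left(p+\log_2(2dT)\right)\right]^{8dL},} \tag{9}$$

where $C$ is an absolute constant. In particular, fixed width, fixed window, and precision $T^{o(1)}$ require at least $n-1$ layers.

### 4.1 The permutation–reset construction

Part (a) is the classical permutation–reset cascade [8, 20], realized as in [10]. We include it to fix the layer count.

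*Proof of (a).* Consider a state $s_t\in[m]$ evolving under maps $f_t:[m]\to[m]$. One layer stores a one-hot vector $e_{y_t}$, starting with $y_0\ne s_0$. If $f_t$ is a permutation, the layer applies its permutation matrix. Otherwise it uses $A_t=0$ and writes $e_{y_t}$, where $y_t$ is the least element outside the image of $f_t$.

In both cases, $f_t$ maps $[m]\setminus\{y_{t-1}\}$ into $[m]\setminus\{y_t\}$. Relabeling these sets in increasing order gives maps on $[m-1]$ for the next layer. Starting from $m=n$, only one state remains after $n-1$ layers, and the readout undoes the relabelings. Each layer accumulates error at most $T\delta\le1/2$, so the gates above it and the readout decode it correctly.

For the cursor automaton, all induced maps preserve order. The only permutation that occurs is therefore the identity. □

### 4.2 Paths and separation of singular values

Fix a nonexpansive network. An *$\ell$-configuration* records the time $t$, together with the tokens and the states of layers $1,\ldots,\ell$ at times $t-c,\ldots,t$. We consider only configurations reached by admissible runs.

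A *path* from an $\ell$-configuration is a word together with admissible errors for layers $1,\ldots,\ell$. It determines the final $\ell$-configuration and all gates of layer $\ell+1$ along the way. Its *product* is the ordered transition product of layer $\ell+1$.

Write $\sigma_1\ge\cdots\ge\sigma_d$ for singular values, with $\sigma_0=1$ and $\sigma_{d+1}=0$. Multiplication by a contraction on either side cannot increase any $\sigma_r$. We use the parameters

$$\begin{gathered}\tau=\frac1{250d^2},\qquad \varepsilon=\frac{\tau\delta}{T},\qquad \kappa=\left\lceil\frac d\tau\ln\frac1\varepsilon\right\rceil,\\ \nu=\left\lceil2\log_2\frac{12T\sqrt d}{\delta}\right\rceil,\qquad J=d\nu+1,\qquad G=(2J+1)(\kappa+2).\end{gathered} \tag{10}$$

Fix $\ell<L$ and an integer $N\ge1$. Put $m=n-\ell$ and $\Lambda_r=NG^{d+1-r}$ for $0\le r\le d+1$, so that $\sum_r\Lambda_r\le2\Lambda_0$. Call a path *neutral* if its word fixes every element of $[m-1]$.

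**Lemma 2 (Separation of singular values).** From any $\ell$-configuration at time at most $T-2\Lambda_0$, there are $r\in\{0,\ldots,d\}$ and a neutral path of length at most $\sum_{i<r}\Lambda_i$ to a configuration $z_*$ with the following properties.

1. Every neutral path from $z_*$ of length at most $\Lambda_r$ has product satisfying $\sigma_r\ge1-\tau$. The same holds for each of its segments.
2. From the endpoint of any neutral path from $z_*$ of length at most $\Lambda_r-\kappa\Lambda_{r+1}$, there is a nonempty neutral path of length at most $\kappa\Lambda_{r+1}$ whose product satisfies $\sigma_{r+1}\le\varepsilon$.

*Proof.* Call a configuration *$r$-flat* if all neutral paths from it of length at most $\Lambda_r$ have $\sigma_r\ge1-\tau$. The starting configuration is $0$-flat. Whenever the current $r$-flat configuration can reach an $(r+1)$-flat one by a neutral path of length at most $\Lambda_r$, move there and increase $r$. The process stops at some $z_*$ with $r\le d$. This gives property 1, since the factors outside a segment are contractions.

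If $r=d$, a single idle letter gives property 2. Otherwise, no configuration reachable from $z_*$ by a neutral path of length at most $\Lambda_r$ is $(r+1)$-flat. We can therefore concatenate $\kappa$ neutral paths, each of length at most $\Lambda_{r+1}$ and each with $\sigma_{r+1}<1-\tau$.

The quantity $\sigma_1\cdots\sigma_{r+1}$ is the norm of an exterior power and is submultiplicative. The concatenation thus satisfies $\sigma_{r+1}^{r+1}\le(1-\tau)^\kappa\le\varepsilon^d$, which gives $\sigma_{r+1}\le\varepsilon$. □

We call a path supplied by property 2 a *flush*. The next lemma transfers the lower bound in property 1 to certain paths that are not neutral.

**Lemma 3 (Three products control the fourth).** Let $1\le r\le d$, and let $X,X',Y,Y'$ be $d\times d$ contractions with $\sigma_{r+1}\le\varepsilon$. If each of $YX'$, $Y'X'$, and $Y'X$ has $\sigma_r\ge1-\tau$, then

$$\sigma_r(YX)\ge1-32d\tau. \tag{11}$$

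*Proof.* Set $U=XX^{\mathrm T}$, $U'=X'X'^{\mathrm T}$, $W=Y^{\mathrm T}Y$, and $W'=Y'^{\mathrm T}Y'$. Each of the four factors has $\sigma_r\ge1-\tau$, and $\varepsilon\le\tau$. The squared Frobenius norms of $U,U',W,W'$ therefore lie in $[r-4d\tau,\ r+d\tau]$.

We have $\operatorname{tr}(WU')=\|YX'\|_F^2\ge r-2d\tau$, so $\|W-U'\|_F^2\le6d\tau$. The same bound holds for $U'-W'$ and $W'-U$. The triangle inequality gives $\|W-U\|_F^2\le54d\tau$. Hence

$$\|YX\|_F^2=\tfrac12\left(\|U\|_F^2+\|W\|_F^2-\|W-U\|_F^2\right)\ge r-31d\tau.$$

On the other hand, $\|YX\|_F^2\le r-1+\sigma_r(YX)^2+d\tau$. Since $\sigma_r\ge\sigma_r^2$, (11) follows. □

### 4.3 Propagation of collisions through the layers

Let $\mathcal C_\ell(N)$ denote the following assertion, with $m=n-\ell$.

> From every $\ell$-configuration at time at most $T-N$, and for every $a\in[m-1]$, there are two paths of length at most $N$ that end in the same $\ell$-configuration and whose words act on $[m-1]$ as $\mathrm{ins}_a$ and $\mathrm{ins}_{a+1}$, respectively.

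The assertion $\mathcal C_0(c+2)$ holds: read the required insertion and then $c+1$ idle letters.

**Lemma 4 (One cursor position per layer).** Suppose that $\ell<L$, $n-\ell\ge3$, and $N\ge c+2$. Then $\mathcal C_\ell(N)$ implies $\mathcal C_{\ell+1}(3G^{d+1}N)$.

*Proof.* Fix $a\in[m-2]$ and an $(\ell+1)$-configuration at time at most $T-3\Lambda_0$. Errors not specified below are zero. Read $\mathrm{ins}_a$, move to the configuration $z_*$ of Lemma 2, and apply a flush with product $K_0$.

*Step 1: choices hidden from the lower layers.* We construct $2J$ successive rounds. In round $j$, set

$$(f,g,g')=\begin{cases}(a,\ a+1,\ a),&j\text{ odd},\\ (a+2,\ a,\ a+1),&j\text{ even}.\end{cases}$$

Apply $\mathcal C_\ell(N)$ with index $a$ when $j$ is odd and $a+1$ when $j$ is even. We obtain a *plain* path acting on $[m-1]$ as $\mathrm{ins}_{a+1}$ and a *marked* path acting as $\mathrm{ins}_f$. They end in the same $\ell$-configuration. Follow either one by $\mathrm{del}_g$ and then by a common flush, whose product we denote by $K_j$. By (5),

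$$\mathrm{del}_g\circ\mathrm{ins}_{a+1}=\mathrm{del}_{g'}\circ\mathrm{ins}_{a+1}=\mathrm{del}_{g'}\circ\mathrm{ins}_f=\mathrm{id}\quad\text{on }[m-1]. \tag{12}$$

The plain round is thus neutral, and the $\ell$-configuration after each round is independent of all choices. Just before flush $j$, the all-plain path from $z_*$ has length at most

$$j(\kappa+2)\Lambda_{r+1}\le\Lambda_r-\kappa\Lambda_{r+1}.$$

Lemma 2 therefore supplies every flush. The initial flush and all the rounds have total length at most $\Lambda_r$.

On $[m-1]$, a marked odd round acts as the map $u$ that sends $a$ to $a+1$ and fixes all other points. A marked even round acts as the map $v$ that sends $a+1$ to $a$ and fixes all other points.

*Step 2: each round nearly preserves distances.* Write the action of flush $j$ on layer $\ell+1$ as $h\mapsto K_jh+\bar b_j$. Let $E_j$ be spanned by the first $r$ left singular vectors of $K_j$, and let $\Pi_j$ be the orthogonal projection onto $E_j$. Then $\|K_j-\Pi_jK_j\|_2\le\varepsilon$.

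At the last step of each flush, choose the error in layer $\ell+1$ that projects its state onto $F_j=\bar b_j+E_j$. By (3), this error has norm at most $3T\varepsilon\le\delta/2$. It affects neither the lower layers nor the gates of layer $\ell+1$. Each choice in round $j$ now defines an affine map $\Phi:F_{j-1}\to F_j$. We claim that

$$\|\Phi(h)-\Phi(h')\|_2\ge2^{-1/(4d)}\|h-h'\|_2\qquad(h,h'\in F_{j-1}). \tag{13}$$

For $r=0$, the set $F_{j-1}$ is a point. Suppose that $r\ge1$. Let $X$ and $X'$ be the products of flush $j-1$ followed by the marked and plain insertion paths, respectively. Let $Y$ be the product of $\mathrm{del}_g$ followed by flush $j$. From the common endpoint of the insertion paths, we could instead read $\mathrm{del}_{g'}$ and apply a flush, which exists by (12) and the same length bound. Let $Y'$ be the product of this alternative continuation.

All four matrices contain a flush, so they have $\sigma_{r+1}\le\varepsilon$. By (12), the products $YX'$, $Y'X'$, and $Y'X$ belong to segments of neutral paths from $z_*$ of length at most $\Lambda_r$. Lemmas 2 and 3 show that both $YX'$ and $YX$ have $\sigma_r\ge1-32d\tau$.

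Write either product as $K_jZK_{j-1}$. Replacing $K_j$ and $K_{j-1}$ by $\Pi_jK_j$ and $\Pi_{j-1}K_{j-1}$ changes it by at most $2\varepsilon$ in norm. Removing the rightmost contraction $K_{j-1}$ then gives

$$\sigma_r(\Pi_jK_jZ\Pi_{j-1})\ge1-34d\tau\ge1-\frac1{7d}\ge2^{-1/(4d)}.$$

The linear part of $\Phi$ is the restriction of $\Pi_jK_jZ$ to $E_{j-1}$, and $\dim E_{j-1}=r$. This proves (13).

*Step 3: a collision with different last choices.* Group the rounds into $J$ consecutive pairs. Take the marked choice in every odd round and either choice in every even round. A pair acts on $[m-1]$ as $u$ or as $v\circ u=v$. Any composition of these maps equals the last one applied.

This gives $2^J>2^{d\nu}$ admissible runs. Their final states in layer $\ell+1$ lie in $[-3T,3T]^d$. Divide this cube into $2^{d\nu}$ equal subcubes. Two distinct runs end in the same subcube, at distance at most $6T\sqrt d\,2^{-\nu}$.

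Truncate both runs after the last pair in which their choices differ. The discarded rounds are the same in both runs, and there are at most $2(J-1)=2d\nu$ of them. By (13), the truncated runs end at distance at most

$$2^{\nu/2}\cdot6T\sqrt d\,2^{-\nu}\le\delta/2. \tag{14}$$

Adjust the last error of one run by this difference. That error still has norm at most $\delta$, and the two states now coincide. Append $c$ idle letters to both runs. They end in the same $(\ell+1)$-configuration.

The two complete words act on $[m-2]$ as $u\circ\mathrm{ins}_a=\mathrm{ins}_a$ and $v\circ\mathrm{ins}_a=\mathrm{ins}_{a+1}$. Their length is at most $1+\sum_{i\le r}\Lambda_i+c\le3\Lambda_0$, as required. □

*Proof of Theorem 1(b).* Since $L\le n-2$, Lemma 4 applies for $\ell=0,\ldots,L-1$. It gives $\mathcal C_L(N_L)$ with $N_L=(c+2)(3G^{d+1})^L$.

Suppose that $T\ge N_L$, and apply this assertion at the initial configuration with $a=1$. One word moves the cursor to $2$, while the other leaves it at $1$. Their admissible runs end in the same $L$-configuration and hence give the same output. This contradicts recognition of $\mathcal L_n$, so $T<N_L$.

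With $Q=p+\log_2(2dT)$, (10) gives $J=O(dQ)$ and $\kappa=O(d^3Q)$. Thus $G=O(d^4Q^2)$ and $3G^{d+1}\le(CdQ)^{8d}$, which proves (9). □

## 5 Consequences for Standard Architectures

Theorem 1 also applies to networks that are specified without numerical errors.

**Corollary 1 (Exact and Lipschitz networks).** Suppose that a nonexpansive network of fixed depth $L$, width, and window recognizes $\mathcal L_n$ when all errors vanish. Then $L\ge n-1$ under either of the following assumptions on inputs of length at most $T$.

1. The exact states have norm $T^{O(1)}$, and distinct values of a layer's state are at distance at least $T^{-O(1)}$. This includes finite state sets and rational states with $O(\log T)$ bits.
2. For states in a ball of radius $\rho\ge1$, the writes are bounded by $(\rho T)^{O(1)}$, and the transitions, writes, and output scores are $(\rho T)^{O(1)}$-Lipschitz. The correct score exceeds the other by at least $T^{-O(1)}$.

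*Proof.* In the first case, replace each state by its nearest exact value before passing it to a gate or to the readout. For sufficiently small $\delta=T^{-O(1)}$, induction on the layers shows that all gates equal those of the exact run and that each state is within $T\delta$ of its exact value.

In the second case, induction on the layers bounds all exact and perturbed states by $T^{O(1)}$. Subtract the two recurrences and use nonexpansiveness. The largest deviation in a layer is at most $T^{O(1)}$ times the sum of $\delta$ and the largest deviations below it. A sufficiently small $\delta=T^{-O(1)}$ therefore preserves the output.

In both cases, a polynomial rescaling gives the normalization in Section 2.1 with $p=O(\log T)$. Inequality (9) fails for large $T$. □

These conclusions cover Mamba, Gated Linear Attention, DeltaNet, Gated DeltaNet, Kimi Delta Attention, and Gated DeltaProduct, with unit keys, decay factors of modulus at most one, and erase gates in $[0,2]$. They also cover query-driven erasure whenever the nonexpansiveness test of [16] is enforced at every step. On $\mathcal L_n$, negative eigenvalues, additional Householder factors, and dense contractions save no layer over the scalar gates in Theorem 1(a). For every $\eta>1$, Proposition 1 with $\lambda\le\sqrt{\eta^2-1}$ reduces the depth to one under the constraint $\|A_t\|_2\le\eta$.

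## 6 Discussion and Conclusion

The lower bound concerns the Euclidean norm of individual transitions. Bounded products alone do not force greater depth, as Proposition 1 shows. The column one-hot transitions of [21], which are nonexpansive in the $\ell_1$ norm, also track any automaton in one layer. Euclidean geometry enters through Lemma 3. Preserving directions along three words that retain the cursor positions forces a layer to preserve them along a fourth word that merges two positions.

Some restriction on precision is necessary. The contractions $B_f/\sqrt n$ track any automaton in one layer with $p=O(T)$. A prescribed rounding rule inside the recurrence can also perform nonlinear computation [22], and our model excludes networks whose correctness depends on such a rule. The bound (9) is asymptotic and gives no useful failure length at deployed widths. Whether its dependence on $d$ can be made polynomial remains open. Proposition 1 uses lookup tables and a window that depend on $n$ and $\lambda$, and it does not address training.

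At fixed width and logarithmic precision, no fixed depth of nonexpansive layers recognizes all regular languages. The worst-case depth for $n$ states is exactly $n-1$, and any fixed allowance for amplification reduces it to one.
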